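# Smoothed Subspace Clustering: How Far Minimax Incoherence Can Go

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax subspace incoherence of Wang, Xu and Leng lets a dual certificate leave its own subspace. We determine what this freedom is worth in a noiseless smoothed model. An adversary places $L$ subspaces of dimension $d$ in $\mathbb R^n$, each carrying $\kappa d$ points, and every subspace is then tilted at random by an angle $\theta$.

Let $N=L\kappa d\ge n$ and $d\le n/1000$. For any points fixed before the tilt, the incoherence is $O(\sqrt{\log(2N/n)/n}\,/\sin\theta)$ with probability $1-3Le^{-\Omega(n)}$. For uniformly random points we locate the exact threshold. If $\kappa$, $n/d$ and $Ld/n$ diverge, $\log N=o(d)$ and $L\ge\kappa^{\Omega(1)}$, it is

$$\sin\theta_*=\sqrt{\frac{d\log(N/n)}{n}}\left(\frac1{\sqrt{\log\kappa}}-\frac1{\sqrt{\log(L\kappa)}}\right).$$

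Above it, for every arrangement, Sparse Subspace Clustering (SSC) makes no false connection with high probability, and neither does Low-Rank Sparse Subspace Clustering (LRSSC) with a large enough $\ell_1$ weight. Below it, we construct an arrangement on which half of the points put almost all of their SSC weight on wrong clusters. If also $\kappa=L^{o(1)}$, LRSSC makes false connections on this arrangement for every value of its trade-off parameter.

## 1 Introduction

Subspace clustering asks us to group unit vectors according to the low-dimensional subspaces that contain them. SSC [5] and Low-Rank Representation (LRR) [9] read the groups from a solution of $X=XC$, where $X$ is the data matrix. Wang, Xu and Leng [17] joined the two penalties in the LRSSC program

$$\min_C\ \|C\|_*+\lambda\|C\|_1\quad\text{s.t.}\quad X=XC,\quad \operatorname{diag}(C)=0.\tag{1}$$

We write $\lambda=\infty$ for SSC, which minimizes $\|C\|_1$ alone.

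For independent subspaces, SSC makes no false connection however small the angles are [5]. The theory for dependent subspaces asks for much more. With random points, Soltanolkotabi and Candès [14, Theorem 2.8] need the root mean square cosine of the principal angles to be $O(\sqrt{\log\kappa}/\log N)$. Related analyses [7, 16] use conditions of the same kind. Robinson, Vidal and You [11] give necessary and sufficient dual conditions, which still have to be evaluated on the data at hand.

The minimax incoherence of [17] suggests that small angles need not be harmful. Section E of the supplement to [17] shows that it vanishes for independent subspaces, and bounds it for nearly independent ones. That section also treats random lines, with one extra line placed at angle $\pi/6$ from another. This only doubles the usual bound $\sqrt{6\log N/n}$.

How far does this example extend when every subspace is placed by an adversary and the angle tends to zero? We answer with an upper bound and a construction that match in the leading constant. In particular, SSC can separate heavily dependent subspaces even when all principal angles among half of them tend to zero.

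The model follows the smoothed analysis of Spielman and Teng [15]. Smoothed subspace recovery and clustering have been studied for algebraic algorithms [2, 3]. We know of no earlier smoothed analysis of (1). The idea of comparing $\ell_1$ costs of orders $\sqrt d$ and $\sqrt n$ comes from the outlier test of [14]. Tools from convex geometry are credited where they are used.

## 2 Problem Setup

**Notations.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A *frame* is a matrix with orthonormal columns. For $\theta\in(0,\pi/2]$ we write $s=\sin\theta$ and $c=\cos\theta$. We put $p=n-d$ and assume $n\ge2d$.

**Model.** A *base arrangement* is a list of $n\times d$ frames $O_1,\dots,O_L$ with ranges $T_1,\dots,T_L$. Repetitions are allowed. Independently for each $\ell$, let $W_\ell$ be a uniformly random $n\times d$ frame with range in $T_\ell^\perp$, and set

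$$U_\ell=cO_\ell+sW_\ell,\qquad X^{(\ell)}=U_\ell A_\ell,\qquad X=[X^{(1)},\dots,X^{(L)}].$$

Here $A_\ell\in\mathbb R^{d\times m}$ has unit columns and is independent of the tilts, $m=\kappa d$, and $N=Lm$. The tilted subspace $\mathcal S_\ell$ is the range of the frame $U_\ell$. Tilting does not change the geometry inside a cluster.

Let $Y_\ell$ collect the points outside cluster $\ell$. Let $r_\ell$ be the minimum over $k$ of the inradius of the symmetric convex hull of $A_\ell$ without its $k$th column. We assume $r_\ell>0$.

**Definition 1** (Self-Expressiveness Property). Program (1) obeys SEP if every minimizer is block diagonal with respect to the clusters.

For $\lambda\in(0,\infty]$, rescale the objective to $F(C)=\|C\|_1+\lambda^{-1}\|C\|_*$. The dual of the program for cluster $\ell$ alone is

$$\max_\Lambda\ \langle A_\ell,\Lambda\rangle\quad\text{s.t.}\quad A_\ell^T\Lambda=Z+G+D,\quad\|Z\|_\infty\le1,\quad\|G\|\le1/\lambda,\quad D\text{ diagonal}.\tag{2}$$

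**Definition 2** (Minimax subspace incoherence, as in [17, Section F.2]). Let $b_1,\dots,b_m$ be the columns of the maximizer of (2) with least Frobenius norm. Define

$$\varphi_\ell(b)=\min\{\|Y_\ell^T\nu\|_\infty:\ U_\ell^T\nu=b\},\qquad \mu_\ell=\max_{k:\,b_k\ne0}\frac{\varphi_\ell(b_k)}{\|b_k\|}.$$

The older incoherence of [14] corresponds to the single choice $\nu=U_\ell b$.

## 3 Theoretical Results

### 3.1 Deterministic points

**Theorem 1.** Let $0<\eta\le1/10$, $d\le\eta^3n$ and $N\ge n$. Fix any base arrangement and any $A_1,\dots,A_L$. With probability at least $1-3Le^{-\eta^2n/2}$, for all $\ell$ and all $\lambda\in(0,\infty]$,

$$\mu_\ell\le\mu_0:=\frac1{(1-7\eta)\sin\theta}\sqrt{\frac2n\log\frac{5N}{\eta^2n}}.$$

On this event, if $r:=\min_\ell r_\ell>\mu_0$, then SEP holds for every $\lambda>\mu_0/(r-\mu_0)$.

**Remark 1** (Why a small tilt helps). The vector $\nu=W_\ell b/s$ satisfies $U_\ell^T\nu=b$. It is longer than $U_\ell b$ by the factor $1/s$, but its direction is independent of all other clusters. This already gives a bound of order $\sqrt{\log N/n}\,/s$. The proof corrects this vector to obtain the optimal logarithm and constant.

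### 3.2 Randomized points

In this subsection the columns of all $A_\ell$ are independent and uniform on the unit sphere. We consider parameter sequences with

$$\kappa\to\infty,\qquad n/d\to\infty,\qquad Ld/n\to\infty,\qquad\log N=o(d).\tag{R}$$

Both $\theta$ and $\lambda$ may vary along the sequence. "With high probability" (w.h.p.) means with probability tending to one. Define

$$h=\sqrt{\frac d{2\log\kappa}},\qquad H=H_1+H_2,\qquad H_1=\sqrt{\frac d{2\log(N/d)}},\qquad H_2=\sin\theta\sqrt{\frac n{2\log(N/n)}}.$$

To leading order, $h$ is the $\ell_1$ cost of representing a point by its own cluster. The quantity $H$ is the lowest cost that an adversary can arrange using the other clusters.

**Theorem 2** (Upper bound). Assume (R), fix $\varepsilon\in(0,1)$, and let $\lambda\in(0,\infty]$. For every base arrangement, the following hold w.h.p.

- (a) If $\sin\theta\ge\varepsilon\sqrt{d/n}$, then $\max_\ell\mu_\ell\le(1+\varepsilon)/H$.
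- (b) If $H\ge(1+\varepsilon)(1+1/\lambda)h$, then SEP holds.

**Definition 3** (Twin arrangement). Give the first $\lceil L/2\rceil$ clusters, called *twins*, one common base frame $O$. Draw the remaining base frames independently and uniformly.

**Theorem 3** (Lower bound). Assume (R) and fix $\varepsilon\in(0,1)$. For the twin arrangement, the following hold w.h.p.

- (a) $\mu_\ell\ge(1-\varepsilon)/H$ for every twin $\ell$ and every $\lambda\in(0,\infty]$.
- (b) If $H\le(1-\varepsilon)h$, then in every SSC minimizer, each column that belongs to a twin has at most an $\varepsilon$ fraction of its $\ell_1$ norm on its own cluster.
- (c) If $H\le(1-\varepsilon)h$ and $\kappa=L^{o(1)}$, then for every feasible block diagonal $C$ there is a feasible $C'$ with $\|C'\|_1<\|C\|_1$ and $\|C'\|_*<\|C\|_*$. Hence (1) has no block diagonal minimizer for any $\lambda\in[0,\infty]$.

By Fubini's theorem, some deterministic base arrangements have the same properties.

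**Remark 2** (The threshold). With $\sin\theta_*$ denoting the expression in the abstract,

$$\frac Hh-1=\Big(\frac{\sin\theta}{\sin\theta_*}-1\Big)\Big(1-\sqrt{\frac{\log\kappa}{\log(L\kappa)}}\Big).$$

So if $L\ge\kappa^a$ for a fixed $a>0$, the worst-case threshold of SSC is $(1+o(1))\sin\theta_*$. If $\kappa=L^{o(1)}$, then $\sin^2\theta_*\sim d\log(N/n)/(n\log\kappa)$, and no choice of $\lambda$ lowers the threshold.

**Remark 3** (Sharpness of Theorem 1). Under (R), $\sin\theta\gg\sqrt{d/n}$ gives $H\sim H_2$. Theorem 3(a) then matches Theorem 1 as $\eta\to0$. Thus the factor $1/\sin\theta$, the term $\log(N/n)$ and the constant $2$ are all optimal.

**Example 1** (Vanishing angles). Two twins have $U_i^TU_j=c^2I+s^2W_i^TW_j$, so all their principal angles are at most $2\theta$. Take $d\sim n^{1/3}$, $\kappa\sim\log n$, $L=n^2$ and $\theta=n^{-1/4}$. The cosines between twins tend to one, so the affinity condition of [14] fails. Theorem 2 still gives SEP w.h.p. for any given $\lambda\ge1$.

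### 3.3 Nearly independent subspaces

Subspaces are *Take-1-out-independent* [17, Definition E.3.1] if deleting any one leaves an independent family. One might hope that much smaller tilts suffice in this case. They do not, even when $d$ and $\kappa$ are bounded.

**Theorem 4.** Let $d\ge2$ be a power of two, let $n\ge1000d$ be a multiple of $d$, and let $L=n/d+1$ and $\kappa=2$. There are explicit base frames and points with the following properties.

- (a) For $0<\theta<\pi/2$, the tilted subspaces are almost surely Take-1-out-independent.
- (b) If $\sin\theta\ge25\sqrt{d/n}$, then with probability at least $1-3Le^{-n/200}$, SEP holds for all $\lambda\ge1$.
- (c) If $\sin\theta\le\frac1{14}\sqrt{d/n}$, then with probability at least $1-Le^{-n/50}$, program (1) has no block diagonal minimizer for any $\lambda\in[0,\infty]$.

## 4 Conclusion and Future Work

In regime (R), the condition "minimax incoherence below inradius" finds the worst-case smoothed threshold of SSC, constant included. Our results concern noiseless data and false connections. They do not address connectivity within clusters. The lower bounds apply to program (1) on the given unit vectors, and not to other algorithms or to preprocessed data. Whether Theorem 3(c) holds without $\kappa=L^{o(1)}$ remains open.

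The proofs are arranged as follows. Section A proves Theorem 1. Section B builds the certificate for Theorem 2, and Section C builds the competing solution for Theorem 3. Section D proves Theorem 4. A table of symbols comes after the references.

## A Proof of Theorem 1 (deterministic points)

### A.1 Optimality condition

The first lemma is the inradius condition of [17, Theorem 1]. We include a short proof.

**Lemma A.1.1.** If $\mu_\ell(1+1/\lambda)<r_\ell$ for all $\ell$, then SEP holds.

*Proof.* Each single-cluster program is feasible and has only affine constraints. Its value is therefore attained in (2). The off-diagonal entries of $A_\ell^T\Lambda$ have modulus at most $1+1/\lambda$, which gives $\|b_k\|\le(1+1/\lambda)/r_\ell$.

Hence there is $\zeta<1$ such that every $b_k$ of every cluster has a lift $\nu_k$ with $U_\ell^T\nu_k=b_k$ and $\|Y_\ell^T\nu_k\|_\infty\le\zeta$. Let $\mathcal N$ be the matrix of all lifts. Then $\langle\mathcal N,X\rangle$ is the least value of $F$ on feasible block diagonal matrices.

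Let $C$ be feasible, with diagonal blocks $C_{\ell\ell}$ and remaining part $C_{\rm off}$. Since $\sum_\ell\|C_{\ell\ell}\|_*\le\|C\|_*$,

$$\langle\mathcal N,X\rangle=\langle X^T\mathcal N,C\rangle\le\sum_\ell F(C_{\ell\ell})+\zeta\|C_{\rm off}\|_1\le F(C)-(1-\zeta)\|C_{\rm off}\|_1.$$

So every minimizer has $C_{\rm off}=0$. ∎

### A.2 Convex sets of large Gaussian measure

Let $g$ be a standard Gaussian vector and $\gamma$ its law. We use four standard facts.

- **(G1)** If $f$ is 1-Lipschitz, each of the events $\pm(f(g)-\mathbb Ef(g))\ge t$ has probability at most $e^{-t^2/2}$. In $\mathbb R^q$, $\Pr(|\|g\|-\sqrt q|\ge t)\le2e^{-t^2/2}$.
- **(G2)** For a standard Gaussian $q\times k$ matrix with $q\ge k$, each of the events $\sigma_{\max}\ge\sqrt q+\sqrt k+t$ and $\sigma_{\min}\le\sqrt q-\sqrt k-t$ has probability at most $e^{-t^2/2}$ [4].
- **(G3)** If $\mathcal K$ is closed, convex and symmetric and $S$ is a symmetric slab, then $\gamma(\mathcal K\cap S)\ge\gamma(\mathcal K)\gamma(S)$ [8, 13]. So intersecting $\mathcal K$ with slabs of measures $1-\delta_i\ge1/2$ leaves measure at least $\gamma(\mathcal K)e^{-2\sum_i\delta_i}$.
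- **(G4)** For $\delta\le1$, the unit sphere of $\mathbb R^q$ has a $\delta$-net of size at most $(3/\delta)^q$.

We also use $\Pr(|\langle y,g\rangle|>t)\le e^{-t^2/2}$ for $\|y\|\le1$.

The use of (G3) for polytopes with few vertices goes back to Gluskin [6]. Part (i) below is the distance estimate used by Rothvoss [12]. Part (ii) adds a net argument, as in Milman's proof of Dvoretzky's theorem [10].

**Lemma A.2.1.** Let $0<\eta\le1/10$, and let $\mathcal K\subset\mathbb R^q$ be closed and convex with $\gamma(\mathcal K)\ge e^{-\eta^2q/2}$.

- (i) If $u$ is uniform on the unit sphere, then $\operatorname{dist}(\sqrt q\,u,\mathcal K)\le5\eta\sqrt q$ with probability at least $1-3e^{-2\eta^2q}$.
- (ii) Suppose that $\mathcal K$ is a polyhedron and $d\log(3/\eta)\le\eta^2q$. If $W$ is a uniform $q\times d$ frame, then with probability at least $1-3e^{-\eta^2q}$, the set $W^T\mathcal K$ contains the centered ball of radius $(1-6\eta)\sqrt q$.

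*Proof.* Let $f=\operatorname{dist}(\cdot,\mathcal K)$. By (G1), $\gamma(\mathcal K)\le e^{-(\mathbb Ef)^2/2}$, so $\mathbb Ef\le\eta\sqrt q$. Outside an event of probability $3e^{-2\eta^2q}$, we have $f(g)\le3\eta\sqrt q$ and $|\|g\|-\sqrt q|\le2\eta\sqrt q$. Taking $u=g/\|g\|$ proves (i).

For (ii), apply (i) to $Wz$ for each $z$ in an $\eta$-net of the sphere of $\mathbb R^d$. With the stated probability, every unit $z$ then has some $w\in\mathcal K$ with $\|w-\sqrt q\,Wz\|\le6\eta\sqrt q$. Thus $\langle W^Tw,z\rangle\ge(1-6\eta)\sqrt q$. This bounds the support function of the closed convex set $W^T\mathcal K$ from below in every direction, and the claim follows. ∎

### A.3 Constructing dual certificates

Fix $\ell$ and condition on $Y_\ell$, which is independent of $W_\ell$. Put

$$t^2=2\log\frac{4N}{\eta^2p},\qquad\mathcal K=\{w\in T_\ell^\perp:\ \|Y_\ell^Tw\|_\infty\le t\}.$$

By (G3), the Gaussian measure of $\mathcal K$ in $T_\ell^\perp$ is at least $\exp(-2Ne^{-t^2/2})=e^{-\eta^2p/2}$. The hypotheses imply $d\log(3/\eta)\le\eta^2p$, so Lemma A.2.1(ii) applies. With probability at least $1-3e^{-\eta^2p}$, every unit $b$ has some $w\in\mathcal K$ with $W_\ell^Tw=(1-6\eta)\sqrt p\,b$.

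Since $O_\ell^Tw=0$, we have $U_\ell^Tw=sW_\ell^Tw$. Using $p\ge(1-\eta^3)n$,

$$\varphi_\ell(b)\le\frac t{(1-6\eta)s\sqrt p}\le\mu_0.$$

A union bound over $\ell$ and Lemma A.1.1 complete the proof. ∎

## B Proof of Theorem 2 (randomized points)

In Sections B and C we assume (R) and fix $\eta=\varepsilon^2/100$. Inequalities are asserted for all sufficiently late terms of the sequence.

### B.1 Inradius of random polytopes

**Lemma B.1.1.** Let $\mathcal E$ be the event that every submatrix of at most $d$ columns of every $A_\ell$ has norm at most $8\sqrt{\log(e\kappa)}$. Then $\mathcal E$ holds w.h.p., and on $\mathcal E$ we have $\|A_\ell\|\le\kappa$ for all $\ell$.

*Proof.* Write the columns as $g_i/\|g_i\|$. By (G1) and $\log N=o(d)$, w.h.p. all $\|g_i\|\ge\sqrt d/2$. A cluster has at most $(e\kappa)^d$ sets of $d$ columns. By (G2), each corresponding Gaussian matrix has norm at most $4\sqrt{d\log(e\kappa)}$, except with probability $(e\kappa)^{-2d}$. A union bound gives $\mathcal E$. Splitting the columns into groups gives $\|A_\ell\|^2\le64\lceil\kappa\rceil\log(e\kappa)\le\kappa^2$. ∎

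The order of the inradius of a random polytope is classical [1, 6]. We need the leading constant, points drawn from several subspaces, and control of the coefficients.

**Lemma B.1.2.** Let $V_1,\dots,V_J$ be fixed $q\times d$ frames with $q/d\le J\le L$. Suppose that every unit $e\in\mathbb R^q$ satisfies

$$\sum_j\|V_j^Te\|^2\le\frac{2Jd}q,\qquad\#\Big\{j:\|V_j^Te\|\ge(1-\eta)\sqrt{d/q}\Big\}\ge\frac J2.\tag{B.1}$$

Put $Y=[V_1A_1,\dots,V_JA_J]$, $\omega=Jm/q$ and $\tau=(1-2\eta)\sqrt{2\log\omega/q}$. On $\mathcal E$, outside an event of probability $e^{-q}$, every unit $e$ has the following two properties.

- (i) At least $q$ columns $y$ of $Y$ satisfy $|\langle y,e\rangle|\ge\tau$.
- (ii) $e=Yz$, where $z$ is a convex combination of vectors that have exactly $q$ nonzero entries, each equal to $\pm1/(q\tau)$. In particular, $\|z\|_1\le1/\tau$ and $\|z\|\le1$.

*Proof.* Note that $\kappa\le\omega\le N$. Let $a=g/\|g\|\in\mathbb R^d$. Consider the independent events $|g_1|\ge(1-\eta/2)\sqrt{2\log\omega}$ and $\sum_{i>1}g_i^2\le d$. Their probabilities are $\omega^{-(1-\eta/2)^2-o(1)}$ and at least $1/3$. Because $\log\omega=o(d)$, it follows that

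$$\Pr\Big(|a_1|\ge(1-\eta)\sqrt{2\log\omega/d}\Big)\ge\omega^{-1+\eta/2}.$$

Fix a unit $e$, and count the columns with $|\langle y,e\rangle|\ge(1-\eta)^2\sqrt{2\log\omega/q}$. The count is a sum of independent indicators. By (B.1), its mean is at least $q\omega^{\eta/2}/2$. By Chernoff's bound, it is below $2q$ with probability at most $\exp(-q\omega^{\eta/2}/16)$. So, outside an event of probability $e^{-q}$, the count is at least $2q$ at every point of an $\omega^{-2}$-net.

Let $e'$ be a net point within $\omega^{-2}$ of an arbitrary unit $e$. On $\mathcal E$,

$$\|Y^T(e-e')\|^2\le\kappa^2\cdot\frac{2Jd}q\cdot\omega^{-4}=2\kappa\omega^{-3}\le1.$$

So at most $q$ inner products change by more than $1/\sqrt q$. Since $\eta^2\sqrt{2\log\omega}\ge1$, this proves (i).

By (i), the image under $Y$ of the convex hull described in (ii) has support function at least $1$ in every unit direction. It therefore contains the unit ball. Finally, $\|z\|^2\le1/(q\tau^2)\le1$. ∎

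Apply (i) to each cluster with $J=1$, $q=d$ and $V_1=I$. Since $d\ge2$, a column with a large inner product survives any single deletion. Hence w.h.p.

$$r_\ell\ge(1-2\eta)/h\quad\text{for all }\ell.\tag{B.2}$$

### B.2 Constructing dual certificates in two layers

The certificate of Section A lies in $T_\ell^\perp$ and accounts only for $H_2$. To gain $H_1$, we first choose a component in $T_\ell$. We then fit the component in $T_\ell^\perp$ into the room that each constraint has left.

**Lemma B.2.1.** Fix $\ell$, the base arrangement and $Y_\ell$. There is a closed symmetric convex set $\mathcal V\subset\mathbb R^d$, depending only on these and the parameters, with two properties.

- (i) $\gamma(\mathcal V)\ge e^{-o(d)}$, uniformly in the base arrangement and $Y_\ell$.
- (ii) For each fixed $v\in\mathcal V$ with $\|v\|\le2\sqrt d$, with probability at least $1-3e^{-\eta^2p}$ over $W_\ell$,

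$$\varphi_\ell\big(H_1v/\sqrt d+b\big)\le(1+\eta)^2\quad\text{whenever }\|b\|\le(1-7\eta)H_2.\tag{B.3}$$

*Proof.* Put $t_1=(1+\eta)\sqrt{2\log(N/d)}$ and $t_2=(1+\eta)\sqrt{2\log(N/n)}$. Then $t_1\ge t_2\to\infty$, $Ne^{-t_1^2/2}=o(d)$ and $Ne^{-t_2^2/2}=o(n)$. For a column $y$ of $Y_\ell$, let $y'=O_\ell^Ty$, and let $y''$ be the projection of $y$ onto $T_\ell^\perp$. Thus $\|y'\|^2+\|y''\|^2=1$.

*First layer.* Define the even convex functions

$$\psi_y(v)=2\exp\Big[t_2^2\Big(\frac{|\langle y',v\rangle|}{t_1}-1+\frac{\|y''\|^2}2\Big)\Big]$$

and the set

$$\mathcal V=\Big\{v:\ \sum_y\psi_y(v)\le8Ne^{-t_2^2/2},\quad|\langle y',v\rangle|\le t_1\text{ for all }y\Big\}.$$

The Gaussian moment generating function and $t_2\le t_1$ give

$$\mathbb E\psi_y(g)\le4\exp\Big[\frac{t_2^4\|y'\|^2}{2t_1^2}-t_2^2+\frac{t_2^2\|y''\|^2}2\Big]\le4e^{-t_2^2/2}.$$

By Markov's inequality, the first constraint of $\mathcal V$ defines a set of measure at least $1/2$. By (G3), $\gamma(\mathcal V)\ge\frac12\exp(-2Ne^{-t_1^2/2})=e^{-o(d)}$.

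*Second layer.* For $v\in\mathcal V$, let

$$\mathcal K_v=\Big\{w\in T_\ell^\perp:\ \frac{|\langle y'',w\rangle|}{t_2}\le1+\eta-\frac{|\langle y',v\rangle|}{t_1}\text{ for all }y\Big\}.$$

Each right side is at least $\eta$. So a standard Gaussian $w$ violates the constraint for $y$ with probability at most $e^{-\eta^2t_2^2/2}\le1/2$. Markov's inequality for $\exp(\pm t_2\langle y'',w\rangle)$ also bounds this probability by $\psi_y(v)$. By (G3),

$$\gamma(\mathcal K_v)\ge\exp(-16Ne^{-t_2^2/2})=e^{-o(n)}.$$

By Lemma A.2.1(ii), with the stated probability, $W_\ell^T\mathcal K_v$ contains the ball of radius $(1-6\eta)\sqrt p$.

*Combining the layers.* For $w\in\mathcal K_v$, set $\nu=(1+\eta)(O_\ell v/t_1+w/t_2)$. Then $\|Y_\ell^T\nu\|_\infty\le(1+\eta)^2$, and

$$U_\ell^T\nu=cH_1v/\sqrt d+H_2W_\ell^Tw/\sqrt n.$$

These vectors cover the ball with center $cH_1v/\sqrt d$ and radius $(1-6\eta)\sqrt{p/n}\,H_2$. We have $(1-c)H_1\le sH_1\le\sqrt{d/n}\,H_2$ and $d=o(n)$. So this ball contains the ball in (B.3). ∎

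### B.3 Upper bound of minimax subspace incoherence

Either hypothesis of Theorem 2 implies $H_2\ge\varepsilon H_1$. For (a) this is immediate. For (b) it follows from $H_1\le h$.

Replacing $A_\ell$ by $RA_\ell$, with $R$ orthogonal, replaces each $b_k$ by $Rb_k$. Given $b_k\ne0$, the direction $u=b_k/\|b_k\|$ is therefore uniform. It is also independent of $(Y_\ell,W_\ell)$.

Let $v$ be the point of $\mathcal V$ nearest to $\sqrt d\,u$. It does not depend on $W_\ell$. By Lemmas A.2.1(i) and B.2.1, both $\|v-\sqrt d\,u\|\le5\eta\sqrt d$ and (B.3) hold, except with probability $3e^{-2\eta^2d}+3e^{-\eta^2p}$. Since $\log N=o(d)$, they hold w.h.p. for all $N$ directions at once.

Put $\beta=(1-5\eta)H_1+(1-7\eta)H_2$. Then $\beta\ge H_1$, because $H_2\ge\varepsilon H_1$. Hence

$$\|\beta u-H_1v/\sqrt d\|\le\beta-H_1+5\eta H_1=(1-7\eta)H_2.$$

By (B.3),

$$\varphi_\ell(u)\le\frac{(1+\eta)^2}{(1-7\eta)H}\le\frac{1+10\eta}H.$$

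This proves (a). Under the hypothesis of (b), it combines with (B.2) to give

$$\mu_\ell(1+1/\lambda)\le\frac{1+10\eta}{(1+\varepsilon)h}<\frac{1-2\eta}h\le r_\ell.$$

Lemma A.1.1 now gives SEP. ∎

## C Proof of Theorem 3 (the lower bound)

### C.1 Constructing a competing solution

We represent a point of a twin in two steps. Other twins supply its component in the common base subspace $T$, and their own tilts nearly cancel. The uniformly random subspaces then supply what remains.

Put

$$\rho=Ld/n,\qquad Q=\lceil L^\eta\rceil,\qquad J_1=\lceil L^{1-2\eta}\rceil,\qquad J_2=\lceil L\rho^{-\eta}\rceil.$$

Choose two disjoint *helper families* of twins, each made of $Q$ disjoint groups of $J_1$ clusters. Choose $J_2$ non-twins as *fillers*. There is room for them, since $QJ_1\le4L^{1-\eta}$ and $J_2\le2L\rho^{-\eta}$ are both $o(L)$.

**Lemma C.1.1** (Fillers). W.h.p. the frames $U_j$ of the fillers satisfy (B.1) with $q=n$ and $J=J_2$.

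*Proof.* Condition (B.1) depends only on the subspaces, which are independent and uniform. Realize them as the ranges of Gaussian $n\times d$ matrices $\Gamma_j$. Let $\Gamma=[\Gamma_1,\dots,\Gamma_J]$ and $\delta=\eta/7$. Note that $Jd/n\ge\rho^{1-\eta}\to\infty$.

By (G2), w.h.p. all singular values of all $\Gamma_j$ lie in $[(1-\delta)\sqrt n,(1+\delta)\sqrt n]$, and $\|\Gamma\|\le(1+\delta)\sqrt{Jd}$. This gives the first half of (B.1).

For the second half, let

$$f(e)=\Big(\sum_j\big(\|\Gamma_j^Te\|-\sqrt d\big)^2\Big)^{1/2}.$$

For a fixed unit $e$, this is a 1-Lipschitz function of the standard Gaussian vector $\Gamma^Te$. Its mean is at most $\sqrt{2J}$, because $\mathbb E(\|g\|-\sqrt d)^2\le\mathbb E(\|g\|^2-d)^2/d=2$ in $\mathbb R^d$. By (G1), $f\le\sqrt{2J}+\delta\sqrt{Jd}$ on a $\delta$-net, except with probability $(3/\delta)^ne^{-\delta^2Jd/2}=o(1)$.

The function $f$ is $\|\Gamma\|$-Lipschitz in $e$, so $f\le4\delta\sqrt{Jd}$ on the whole sphere. Thus, for each unit $e$, at least half of the indices have $\|\Gamma_j^Te\|\ge(1-6\delta)\sqrt d$. For those indices,

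$$\|U_j^Te\|\ge\|\Gamma_j^Te\|/\|\Gamma_j\|\ge(1-\eta)\sqrt{d/n}.\qquad∎$$

**Lemma C.1.2** (Representation by other clusters). W.h.p., for every twin $\ell$, every unit vector of $\mathcal S_\ell$ is a combination of helper and filler points outside cluster $\ell$. The helper coefficients $z$ and the filler coefficients $z'$ satisfy

$$\|z\|_1+\|z'\|_1\le\frac H{1-4\eta},\qquad\|z\|\le2,\qquad\|z'\|\le2s.$$

*Proof.* Apply Lemma B.1.2 to each helper group, with $q=d$ and $V_j=I$. Apply it also to the fillers, with $q=n$, conditionally on their frames. W.h.p. all these applications succeed. We have $J_1\kappa\ge(N/d)^{1-2\eta}$ and $J_2m/n\ge(N/n)^{1-2\eta}$. So the respective values $\tau_1,\tau_2$ of $\tau$ satisfy

$$1/\tau_1+s/\tau_2\le(1-2\eta)^{-3/2}H.\tag{C.1}$$

*Step 1: the base component.* Fix a helper family and a point $a$ of an $\eta$-net of the sphere of $\mathbb R^d$. Within each group, write $a=\sum_jA_jz_j$ as in Lemma B.1.2(ii), where $z_j$ is the part of the coefficient vector on cluster $j$. By convexity and the event $\mathcal E$,

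$$\sum_j\|A_jz_j\|^2\le\frac{64\log(e\kappa)}{d\tau_1^2}\le64.$$

Now let $z$ be the average of these $Q$ representations. The groups are disjoint, so

$$\sum_jA_jz_j=a,\qquad\|z\|_1\le1/\tau_1,\qquad\|z\|\le1,\qquad\sigma^2:=\sum_j\|A_jz_j\|^2\le64/Q.$$

*Step 2: the tilts of the helpers cancel.* The vector $z$ depends only on the matrices $A_j$, so condition on them. Then $\xi=\sum_jW_jA_jz_j$ is a sum of independent vectors, each uniform on a sphere in $T^\perp$.

A uniform unit vector $u\in\mathbb R^p$ satisfies $\mathbb Ee^{\langle u,y\rangle}\le e^{\|y\|^2/(2p)}$. Hence $\Pr(\langle\xi,e\rangle>3\sigma)\le e^{-9p/2}$ for each unit $e\in T^\perp$. A $\frac12$-net gives

$$\Pr(\|\xi\|>6\sigma)\le6^pe^{-9p/2}\le e^{-2p}.$$

There are only $e^{O(d)}$ net points $a$. So w.h.p. $\|\xi\|\le48/\sqrt Q\le\eta$ for all of them and for both families.

Every unit $a$ has an expansion $\sum_{i\ge0}\beta_ia^{(i)}$ with net points $a^{(i)}$ and $0\le\beta_i\le\eta^i$. Summing the corresponding representations extends the bounds on $\|z\|_1$, $\|z\|$ and $\|\xi\|$ to every unit $a$, with an extra factor $1/(1-\eta)$.

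*Step 3: the remainder.* For a twin $\ell$, use a helper family that does not contain $\ell$. Then

$$U_\ell a-\sum_jX^{(j)}z_j=s(W_\ell a-\xi),$$

and this vector has norm at most $s/(1-\eta)$. The fillers represent it with $\|z'\|_1\le s/((1-\eta)\tau_2)$ and $\|z'\|\le2s$. The lemma follows from (C.1) and $(1-\eta)(1-2\eta)^{3/2}\ge1-4\eta$. ∎

### C.2 Lower bound of minimax subspace incoherence

Let $\ell$ be a twin, let $b$ be any unit vector, and suppose $U_\ell^T\nu=b$. Applying Lemma C.1.2 to $U_\ell b$ gives

$$1=\langle\nu,U_\ell b\rangle\le\|Y_\ell^T\nu\|_\infty\,\frac H{1-4\eta}.$$

So $\varphi_\ell(b)\ge(1-4\eta)/H$ for every unit $b$. This proves (a).

### C.3 Weight on the correct cluster

Assume $H\le(1-\varepsilon)h$. Fix a twin $\ell$ and a point $x_k=U_\ell a_k$, where $a_i$ denotes the $i$th column of $A_\ell$. Put $t_0=(1+\eta)\sqrt{2\log\kappa}$ and

$$\mathcal V'=\mathcal V\cap\{v:\ |\langle a_i,v\rangle|\le t_0\text{ for all }i\ne k\}.$$

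Since $me^{-t_0^2/2}=o(d)$, (G3) gives $\gamma(\mathcal V')\ge e^{-o(d)}$. The set $\mathcal V'$ is independent of $(a_k,W_\ell)$. Let $v$ be its point nearest to $\sqrt d\,a_k$. As in Section B.3, w.h.p. for all $(\ell,k)$, we have both $\|v-\sqrt d\,a_k\|\le5\eta\sqrt d$ and (B.3).

Use (B.3) with $b=(1-12\eta)H_2v/\sqrt d$ and scale down. This gives a vector $\nu$ with

$$U_\ell^T\nu=(1-14\eta)Hv/\sqrt d,\qquad\|Y_\ell^T\nu\|_\infty\le1.$$

Every other point $x_i$ of cluster $\ell$ satisfies

$$|\langle x_i,\nu\rangle|\le(1-14\eta)Ht_0/\sqrt d\le H/h\le1-\varepsilon,$$

while $\langle x_k,\nu\rangle\ge(1-19\eta)H$.

Let $z$ be the column for $x_k$ in an SSC minimizer, and let $z_{\rm own}$ be its part on cluster $\ell$. Pairing $x_k=Xz$ with $\nu$ gives

$$(1-19\eta)H\le\|z\|_1-\varepsilon\|z_{\rm own}\|_1.$$

SSC minimizes each column separately, so Lemma C.1.2 gives $H\ge(1-4\eta)\|z\|_1$. Therefore

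$$\|z_{\rm own}\|_1\le(23\eta/\varepsilon)\|z\|_1\le\varepsilon\|z\|_1.$$

This proves (b).

### C.4 Failure for every trade-off parameter

Assume also $\kappa=L^{o(1)}$. Let $C$ be feasible and block diagonal. Form $C'$ by replacing every twin column with the representation from Lemma C.1.2. Let $B$ be the matrix of the new columns. The matrix $C'$ is feasible.

*The $\ell_1$ norm.* An old twin column $z$ satisfies $\sum_{i\ne k}z_ia_i=a_k$. Pairing with the vector $v$ of Section C.3 gives $t_0\|z\|_1\ge(1-5\eta)\sqrt d$. Hence

$$\|z\|_1\ge(1-6\eta)h>\frac H{1-4\eta}.$$

Every replaced column becomes strictly cheaper, so $\|C'\|_1<\|C\|_1$.

*The nuclear norm.* The matrix $B$ has at most $8NL^{-\eta}$ helper rows, of total squared norm at most $4N$. It has at most $2N\rho^{-\eta}$ filler rows, of total squared norm at most $4s^2N$. The inequality $\|\cdot\|_*\le\sqrt{\operatorname{rank}}\,\|\cdot\|_F$ gives

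$$\|B\|_*\le6NL^{-\eta/2}+3sN\rho^{-\eta/2}.$$

From $H_2\le h$ we get $s^2\le(\rho/L)\log(L\kappa)$. Using $s\le s^\eta$,

$$\|B\|_*\le9Ld\cdot\kappa L^{-\eta/2}\log(L\kappa)=o(Ld).$$

Let $\Pi_\ell$ be the projector onto the row space of $A_\ell$. Feasibility gives $\Pi_\ell C_{\ell\ell}=\Pi_\ell$, so $\|C_{\ell\ell}\|_*\ge d$. The twin blocks thus contribute at least $Ld/2$ to $\|C\|_*$. Consequently,

$$\|C'\|_*\le\|C\|_*-Ld/2+\|B\|_*<\|C\|_*.$$

This proves (c). ∎

## D Proof of Theorem 4 (Take-1-out-independence)

Let $[O_2,\dots,O_L]=I_n$ and $O_1=O_2$. Give every cluster the coordinates $A=[I_d,M]$, where $M$ is a Hadamard matrix scaled to be orthogonal.

### D.1 Independence

The determinant formed by any $L-1$ of the frames $U_\ell$ is an analytic function of the tilts, which range over a connected manifold. So it suffices to find one choice of tilts where it is nonzero.

If a cluster $j\ge3$ is deleted, take $W_2=-O_j$ and $W_\ell=O_j$ for the other remaining clusters. If cluster 1 is deleted, take $W_2=-O_3$ and $W_\ell=O_2$ for $\ell\ge3$. Deleting cluster 2 is symmetric. In each case the remaining frames span $\mathbb R^n$, which proves (a).

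### D.2 Success for large tilts

After any column of $A$ is deleted, an orthonormal basis remains. Hence $r\ge1/\sqrt d$. Also $N=2(n+d)\le2.002n$. Theorem 1 with $\eta=1/10$ gives $\mu_0\le12.4/(s\sqrt n)<r/2$, which proves (b).

### D.3 Failure for small tilts

*Cost of a block diagonal solution.* Distinct columns of $A$ have inner product at most $1/\sqrt d$ in modulus. So each column of a feasible block has $\ell_1$ norm at least $\sqrt d$. Let $\Pi$ project onto the row space of $A$. A feasible block has $\Pi C_{\ell\ell}=\Pi$ and trace zero, so

$$\|C_{\ell\ell}\|_*\ge\langle2\Pi-I,C_{\ell\ell}\rangle=2d.$$

The orthogonal matrix $C_0=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ is feasible and attains both bounds.

*A well-conditioned basis.* Take an $n\times n$ standard Gaussian matrix and set its diagonal $d\times d$ blocks to zero. This at most doubles its norm. Call its block columns $\Gamma_2,\dots,\Gamma_L$, and realize the tilts as $W_j=\Gamma_j(\Gamma_j^T\Gamma_j)^{-1/2}$.

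By (G2), with probability at least $1-Le^{-n/50}$, we have $\|[\Gamma_2,\dots,\Gamma_L]\|\le6\sqrt n$ and, for all $j$,

$$\sigma_{\min}(\Gamma_j)\ge\sqrt p-\sqrt d-\sqrt n/5\ge\tfrac34\sqrt n.$$

Then $\|[W_2,\dots,W_L]\|\le8$. Since $s\le1/400$, the matrix $\mathbf U=[U_2,\dots,U_L]$ has least singular value at least $c-8s\ge1/2$. All columns of $\mathbf U$ are data points.

*A better solution.* Represent each of the clusters $2,\dots,L$ by $C_0$. Represent cluster 1 by

$$X^{(1)}=X^{(2)}I+\mathbf UE,\qquad E=s\,\mathbf U^{-1}(W_1-W_2)A.$$

Each column of $E$ has Euclidean norm at most $4s$. So each new column has $\ell_1$ norm at most

$$1+4s\sqrt n\le1+\tfrac27\sqrt d<\sqrt d.$$

Moreover, $E$ has rank at most $d$, so $\|E\|_*\le4\sqrt2\,sd\le d$. Since $\|[I,C_0]\|_*=2\sqrt2\,d$, the total nuclear norm is at most

$$2d(L-2)+2\sqrt2\,d+d<2dL.$$

This feasible matrix beats every feasible block diagonal matrix in both norms, which proves (c). ∎

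## Table of Symbols and Notations

| Symbol | Meaning |
|---|---|
| $n,\ d,\ p$ | Ambient dimension, subspace dimension, and $n-d$ |
| $L,\ m=\kappa d,\ N$ | Numbers of clusters, of points per cluster, and of all points |
| $\theta,\ s,\ c$ | Tilt angle, its sine and its cosine |
| $O_\ell,\ T_\ell$ | Base frame and base subspace |
| $W_\ell,\ U_\ell,\ \mathcal S_\ell$ | Random tilt, tilted frame and tilted subspace |
| $A_\ell,\ Y_\ell$ | Coordinates of cluster $\ell$, and the points outside it |
| $r_\ell,\ \mu_\ell$ | Leave-one-out inradius and minimax incoherence |
| $\varphi_\ell(b)$ | Least correlation with $Y_\ell$ over all lifts of $b$ |
| $h,\ H$ | Leading-order $\ell_1$ costs using the own cluster and using other clusters |
| $\gamma$ | Standard Gaussian measure |
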